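# THE EXACT RATE OF MANIFOLD ACCELERATION FOR SPARSE NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we compute the exact local rate of PALM with Newton acceleration (PALM-NA) for sparse nonnegative matrix factorization. We consider exact factorizations whose nonzero entries are placed at random. As the size grows, the factor by which one sweep reduces the residual converges to an explicit function of three numbers: the number of nonzeros of each factor per data entry, and a spike caused by nonnegativity. The formula is dimension-free, allows inner dimensions far beyond the side lengths of the matrix, and has a phase transition. By contrast, the factor of unaccelerated PALM tends to one as the inner dimension grows. We also prove the Morse–Bott property in this model, which had been verified only in the vector case. The proof writes the Jacobian as an approximate isometry plus an explicit averaging operator.

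***Index Terms*—** Sparse NMF, manifold acceleration, Morse–Bott condition, principal angles, random matrices

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) represents a data matrix as a sum of nonnegative rank-one parts [1], and sparsity constraints force these parts to be local. For $A\in\mathbb R^{n\times m}$, the sparse problem is

$$\min_{X\in\mathbb R_+^{n\times r},\,Y\in\mathbb R_+^{r\times m}}\ \tfrac12\|A-XY\|_F^2\quad\text{s.t.}\quad\|x_k\|_0\le\alpha_k,\ \ \|y_k\|_0\le\beta_k\quad(k\in[r]),\tag{1}$$

where $x_k$ is the $k$-th column of $X$ and $y_k$ is the $k$-th row of $Y$.

A standard method for (1) is PALM [2]. Following the manifold identification approach of [3], Bai, Chen and Ma [4] add a Newton step on the current support after each proximal step. They prove that the resulting method, PALM-NA, converges linearly to exact factorizations if the solution set is a manifold, and they verify this hypothesis for $r=1$. They also observe that the method does particularly well under high sparsity. This leaves open whether the hypothesis holds for larger $r$, and how much the Newton steps gain.

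Existing tools do not answer the second question. Kurdyka–Łojasiewicz exponents and the Morse–Bott property [5, 6] give linear convergence to PALM and PALM-NA alike. Analyses of alternating minimization in dictionary learning [7, 8] provide explicit basins of attraction, but only upper bounds on the rate, and only when the data far outnumber the unknowns. The local rate of an alternating least-squares scheme is known to be governed by an angle between subspaces [9, 10]. The difficulty is to compute this angle.

This paper computes it for random supports. Put $a=\|X^*\|_0/(nm)$ and $b=\|Y^*\|_0/(nm)$. We prove that the contraction factor of PALM-NA converges to

$$\varrho(a,b,\chi)=\inf_{t>\chi}\frac{\big(a+(1-a)t\big)\big(b+(1-b)t\big)}{t},\tag{2}$$

where $\chi\in[0,1)$ is explicit and measures how uneven the nonzero entries are. The result holds on both sides of the line $a+b=1$. On this line the unknowns balance the data, as in the counting bound of [11]. The nonzero values need not be generic, so binary factors are included.

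The function (2) is familiar from statistics. For $\chi=0$ it is the edge of Wachter's law [12]. For $\chi>0$ it is the limit found by Bao, Hu, Pan and Zhou [13] for the top squared canonical correlation of Gaussian samples with one spike. Those results do not apply here, because our Jacobian is sparse, is not centered, and repeats each entry of a factor many times. Our argument is in the spirit of strong convergence and intrinsic freeness [14, 15], and its limit object is modeled on the Fock-space realization of the free Poisson law [16]. We prove the required estimates directly.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $\mathcal V\ominus\mathcal W=\mathcal V\cap\mathcal W^\perp$. We identify $\mathbb H=\mathbb R^{n\times m}$, with its Frobenius norm, with $\mathbb R^n\otimes\mathbb R^m$. We set $N=nm$, $p_k=\alpha_k/n$ and $q_k=\beta_k/m$. "W.h.p." means with probability tending to one.

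## 2. THE ALGORITHM

Let $\operatorname{proj}$ denote projection onto the constraints of the relevant block. It keeps the $\alpha_k$ largest positive entries of $x_k$, or the $\beta_k$ largest positive entries of $y_k$.

**Algorithm 1** One sweep of PALM-NA [4], with $\gamma_1,\gamma_2>1$

1. Set $c=\gamma_1\|YY^\top\|_F$ and take $\tilde X\in\operatorname{proj}\big(X-\frac1c(XY-A)Y^\top\big)$.
2. Let $X^+$ minimize $\|A-X'Y\|_F$ over all $X'$ vanishing outside the support of $\tilde X$.
3. Set $d=\gamma_2\|(X^+)^\top X^+\|_F$ and take $\tilde Y\in\operatorname{proj}\big(Y-\frac1d(X^+)^\top(X^+Y-A)\big)$.
4. Let $Y^+$ minimize $\|A-X^+Y'\|_F$ over all $Y'$ vanishing outside the support of $\tilde Y$.

PALM takes $X^+=\tilde X$ and $Y^+=\tilde Y$. Steps 2 and 4 are full Newton steps, since their objectives are quadratic. Near the points studied below, their solutions are unique and positive on the support, so no safeguard is needed. In [4] they are computed by truncated conjugate gradients inside a trust region. Our results hold for any solver whose relative error tends to zero with the residual.

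## 3. THEORETICAL RESULTS

We first reduce the rate to an angle and then evaluate the angle. Proofs are given in Section 7.

Throughout, $A=X^*Y^*$, and $Z^*=(X^*,Y^*)$ is feasible and attains every sparsity budget. From now on $x_k,y_k$ refer to $Z^*$, and $I_k,I_k'$ are their supports. Let $\mathcal M_*$ be the manifold of nonnegative pairs with these supports. Define

$$\mathcal R=\sum_k\mathbb R^{I_k}\otimes y_k,\qquad\mathcal C=\sum_kx_k\otimes\mathbb R^{I'_k},\qquad\mathcal B=\operatorname{span}_k\{x_k\otimes y_k\}\subset\mathcal R\cap\mathcal C.$$

The squared cosine of the Friedrichs angle between $\mathcal R$ and $\mathcal C$ is

$$\rho=\|P_{\mathcal R}P_{\mathcal C}-P_{\mathcal R\cap\mathcal C}\|^2=\|P_{\mathcal R^\perp}P_{\mathcal C^\perp}-P_{\mathcal R^\perp\cap\mathcal C^\perp}\|^2<1.\tag{3}$$

The second equality and the strict inequality hold for any two subspaces of a Euclidean space [17].

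**Definition 1** (Contraction factor). The contraction factor of an iteration at $Z^*$ is
$$\lim_{\varepsilon\downarrow0}\ \sup_{Z^0}\ \limsup_{j\to\infty}\|A-X^jY^j\|_F^{1/j},$$
where $Z^0$ ranges over the feasible starting points within distance $\varepsilon$ of $Z^*$.

**Definition 2** (Regularity). The point $Z^*$ is regular if the sums defining $\mathcal R$ and $\mathcal C$ are direct, and either $\mathcal R\cap\mathcal C=\mathcal B$ or $\mathcal R+\mathcal C=\mathbb H$.

### 3.1. Local Convergence

**Theorem 1.** *Let $Z^*$ be regular.*

*(i) The exact factorizations near $Z^*$ form a submanifold of $\mathcal M_*$ whose tangent space is the kernel of the Riemannian Hessian. That is, the Morse–Bott property holds.*

*(ii) PALM-NA converges from all nearby feasible points, and its contraction factor equals $\rho$.*

*(iii) If $\alpha_k=\alpha$ and $\beta_k=\beta$ for all $k$, the contraction factor of PALM is at least $1-2/\sqrt r$. If $c,d$ are defined with operator norms instead, it is at least*
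$$1-\frac2r\max\left\{\frac{\|X^*\|_F^2}{\|X^*\|^2},\frac{\|Y^*\|_F^2}{\|Y^*\|^2}\right\}.$$

Part (ii) is a linearization in the tradition of [9, 10]. The main work is to establish regularity and to find $\rho$.

### 3.2. The Exact Rate

We consider a sequence of instances with $N\to\infty$.

**Assumption 1** (Random supports). The $2r$ vectors $x_k,y_k$ are independent uniformly random rearrangements of deterministic nonnegative vectors. For a constant $K$, and uniformly in $k$,
$$\alpha_k\|x_k\|_\infty^2\le K\|x_k\|^2,\qquad\beta_k\|y_k\|_\infty^2\le K\|y_k\|^2,$$
$$\log^2N\ll\alpha_k\ll n/\log N,\qquad\log^2N\ll\beta_k\ll m/\log N.$$

The components may have different sparsities, different profiles and arbitrary magnitudes. The effect of nonnegativity enters through
$$\mu_k=\frac{\|x_k\|_1^2}{n\|x_k\|^2}\in[p_k/K,\,p_k],\qquad\nu_k=\frac{\|y_k\|_1^2}{m\|y_k\|^2}\in[q_k/K,\,q_k].$$

**Assumption 2** (Limiting parameters). The limits
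$$a=\lim\frac{\sum_k\alpha_k}N,\qquad b=\lim\frac{\sum_k\beta_k}N,$$
$$\chi_1=\lim\frac{\sum_k(p_k-\mu_k)\nu_k}{1+\sum_kp_k\nu_k},\qquad\chi_2=\lim\frac{\sum_k\mu_k(q_k-\nu_k)}{1+\sum_k\mu_kq_k}$$
exist, with $a<1$, $b<1$ and $a+b\ne1$. We put $\chi=\chi_1\chi_2$.

Note that $\chi_1,\chi_2\le1-1/K$. If $a$ or $b$ exceeded one, a Newton subproblem would have more unknowns than equations.

**Theorem 2.** *Under Assumptions 1 and 2, $Z^*$ is regular w.h.p., and the contraction factor of PALM-NA converges in probability to $\varrho(a,b,\chi)<1$. Explicitly, with $t_*=\sqrt{ab/((1-a)(1-b))}$,*
$$\varrho=\begin{cases}\big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\big)^2,&\chi\le t_*,\\[2pt]\big(a+(1-a)\chi\big)\big(b+(1-b)\chi\big)/\chi,&\chi>t_*.\end{cases}$$
*If moreover $a+b<1$ and all $x_k,y_k$ have unit norm, then w.h.p. every nonzero eigenvalue of the Riemannian Hessian at $Z^*$ is at least $(1-\sqrt{a+b})^2-o(1)$.*

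In particular, the manifold hypothesis of [4] holds w.h.p. PALM-NA needs a bounded number of sweeps per digit of accuracy, while with equal budgets PALM needs at least order $\sqrt r$.

For the usual inner dimensions $r\le\min(n,m)$ we have $a=b=0$, so the factor is simply $\chi$.

**Corollary 1.** *Let $r\le\min(n,m)$, and let the supports be independent and uniform, with common densities $p,q$ in the range of Assumption 1. Let the nonzero entries be independent copies of a fixed bounded positive random variable $\xi$. If $rpq\to\infty$, the contraction factor of PALM-NA converges in probability to $(\operatorname{Var}\xi/\mathbb E\xi^2)^2$.*

Here $rpq$ is the mean number of components covering an entry of $A$.

## 4. NUMERICAL VALUES

Table 1 evaluates (2) for $a=b$. The entries are values of the formula and do not come from simulations.

| $a=b$ | 0 | 0.02 | 0.05 | 0.1 | 0.25 | 0.4 | 0.75 |
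|---|---|---|---|---|---|---|---|
| $\chi=0$ | 0 | 0.078 | 0.190 | 0.360 | 0.750 | 0.960 | 0.750 |
| $\chi=1/16$ | 0.063 | 0.106 | 0.191 | 0.360 | 0.750 | 0.960 | 0.750 |
| $\chi=1/4$ | 0.250 | 0.281 | 0.331 | 0.423 | 0.750 | 0.960 | 0.750 |

**Table 1.** Limiting contraction factor of PALM-NA.

Binary factors have $\chi=0$. Entries uniform on $(0,1)$ give $\chi=1/16$ when $rpq\to\infty$, so in the setting of Corollary 1 each sweep asymptotically divides the residual by 16. For these entries the distribution stops affecting the rate once $a=b$ reaches $1/17$. The method slows down as $a+b$ approaches one, and speeds up again beyond that point.

## 5. CONCLUSION

For highly sparse random factors, the Morse–Bott property holds and manifold acceleration has the dimension-free contraction factor (2). The factor is determined either by the parameter counts alone or by these together with the spike from nonnegativity. The analysis is local and concerns exact factorizations. It does not quantify the basin of attraction, and it does not cover constant densities or the dense second factor used in the experiments of [4].

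## 7. APPENDIX

### 7.1. Local Convergence

Let $Z^*$ be regular, and write $R=XY-A$ and $\mathcal T=\mathcal R+\mathcal C$. Feasible points near $Z^*$ lie on $\mathcal M_*$, because the budgets are attained.

The differential of $\Phi(X,Y)=XY$ on $\mathcal M_*$ has range $\mathcal T$ at $Z^*$. Its rank never exceeds $N$. It also never exceeds $\dim\mathcal M_*-r$, because each component can be rescaled. By regularity one of these bounds is attained, so the rank is constant near $Z^*$.

The constant rank theorem shows that $\Phi^{-1}(A)$ is locally a submanifold with tangent space $\ker d\Phi$. This is the kernel of the Hessian $d\Phi^\top d\Phi$, which proves Theorem 1(i). The same theorem shows that the local image of $\Phi$ is a manifold tangent to $\mathcal T$ at $A$. Hence
$$R=P_{\mathcal T}R+o(\|R\|)\qquad\text{as }Z\to Z^*.\tag{4}$$

**Lemma 1.** *Suppose an iteration on $\mathcal M_*$ satisfies $\|Z^+-Z\|=O(\|R\|)$ and $R^+=\Gamma R+o(\|R\|)$ as $Z\to Z^*$. Suppose the linear map $\Gamma$ has range in $\mathcal T$ and spectral radius $\lambda<1$. Then the iteration converges locally, with contraction factor $\lambda$.*

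*Proof.* Fix a small $\eta>0$ and a norm in which $\|\Gamma\|\le\lambda+\eta$. In a small ball around $Z^*$, the residual contracts by $\lambda+2\eta$. The path length is then $O(\|R^0\|)$, so a run starting close enough stays in the ball and converges. Thus the factor is at most $\lambda$.

If $\lambda>0$, write $R=R'+R''$, where $R'$ lies in the spectral subspace of the eigenvalues of modulus $\lambda$ and $R''$ in the complementary one. For small $\eta$, there are norms on these subspaces with
$$\|\Gamma R'\|\ge(\lambda-\eta)\|R'\|,\qquad\|\Gamma R''\|\le(\lambda-3\eta)\|R''\|.$$
In a small ball, the condition $\|R''\|\le\|R'\|$ is therefore preserved, and under it each step multiplies $\|R'\|$ by at least $\lambda-2\eta$. The first subspace lies in $\mathcal T$, so there are starting points arbitrarily near $Z^*$ that satisfy this condition with $R\neq0$. ∎

**Proof of Theorem 1(ii) and (iii).** Near $Z^*$ the gradient steps are small, so Steps 1 and 3 retain the supports. Since the sum defining $\mathcal R$ is direct, Step 2 moves $X$ by $O(\|R\|)$. It projects $R$ onto the orthogonal complement of a subspace that tends to $\mathcal R$ as $Z\to Z^*$. Step 4 is analogous. By (4), Lemma 1 applies with
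$$\Gamma=(P_{\mathcal T}-P_{\mathcal C})(P_{\mathcal T}-P_{\mathcal R})=P_{\mathcal C^\perp}P_{\mathcal R^\perp}-P_{\mathcal T^\perp}.$$
The spectral radius of a product of two orthogonal projections is its squared norm, which here is $\rho$. A solver with vanishing relative error changes only the term $o(\|R\|)$.

For PALM, $\Gamma=(I-H_2/d)(I-H_1/c)P_{\mathcal T}$, with $c,d$ evaluated at $Z^*$ and
$$H_1=\sum_k\|y_k\|^2P_{\mathbb R^{I_k}\otimes y_k},\qquad H_2=\sum_k\|x_k\|^2P_{x_k\otimes\mathbb R^{I'_k}}.$$
We have $\|H_1\|\le\|Y^*\|^2<c$, $\|H_2\|\le\|X^*\|^2<d$ and $\ker H_1\cap\ker H_2=\mathcal T^\perp$. Hence $\|\Gamma\|<1$. Since $\operatorname{tr}H_2H_1\ge0$,
$$\operatorname{tr}\Gamma\ge\dim\mathcal T-\alpha\|Y^*\|_F^2/c-\beta\|X^*\|_F^2/d.$$
The spectral radius is at least $\operatorname{tr}\Gamma/\dim\mathcal T$, and $\dim\mathcal T\ge r(\alpha+\beta)/2$. Both claims follow, the first because $\|YY^\top\|_F\ge\|Y\|_F^2/\sqrt r$, and likewise for $X$. ∎

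### 7.2. The Jacobian as an Isometry Plus an Average

Rescaling the vectors does not change $\mathcal R,\mathcal C,\mathcal B$, so we take $\|x_k\|=\|y_k\|=1$. Let $W_{k0},W_{k1},W_{k2}$ be matrices, depending only on $(x_k,y_k)$, whose columns are orthonormal bases of the mutually orthogonal spaces
$$\mathbb R\,x_k\otimes y_k,\qquad(\mathbb R^{I_k}\ominus\mathbb Rx_k)\otimes y_k,\qquad x_k\otimes(\mathbb R^{I'_k}\ominus\mathbb Ry_k).$$
Put $W_k=[W_{k0},W_{k1},W_{k2}]$ and $J=[W_1,\dots,W_r]$. Let $J_\sigma$ collect the columns of type $\sigma\in\{0,1,2\}$. Then $\mathcal B,\mathcal R,\mathcal C$ are the ranges of $J_0$, $[J_0,J_1]$, $[J_0,J_2]$.

Let $e\in\mathbb R^n$ and $f\in\mathbb R^m$ be the constant positive unit vectors. Let $E_0,E_1,E_2,E_3$ project onto
$$\mathbb R\,e\otimes f,\qquad e^\perp\otimes f,\qquad e\otimes f^\perp,\qquad e^\perp\otimes f^\perp.$$
Set $M_\sigma=\mathbb EJ_\sigma J_\sigma^\top$. Nonnegativity can make $M_\sigma$ unbounded on the first three spaces, so we rescale. Define
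$$\vartheta=\Big(1+\sum_k\mu_k\nu_k\Big)^{-1/2},\qquad D_\sigma=I-(1-\vartheta)E_\sigma,$$
$$\Theta_0=D_0,\qquad\Theta_1=D_0D_1,\qquad\Theta_2=D_0D_2.$$

We need the blocks $W_k$ to be nearly orthogonal for every outcome, so we sample in two stages. First draw a *pool* of $N^{10}$ independent copies of $(x_k,y_k)$ for each $k$. Then choose one element uniformly from each pool. This leaves the law of $Z^*$ unchanged.

**Lemma 2.** *There is $\delta=o(1/\log N)$ such that the pools have the following properties w.h.p. For all second-stage choices and all $k\ne l$,*
$$\|W_k^\top W_l\|\le\delta,\qquad\|(I-E_3)W_k\|^2\le\delta,\qquad\|\mathbb EW_kW_k^\top\|\le\delta,\tag{5}$$
*where $\mathbb E$ is conditional on the pools. Conditioning changes each $M_\sigma$ by $o(1)$ in norm.*

*Proof.* For large $N$ we have $r\le N$. A hypergeometric variable exceeds $s$ with probability at most $2^{-s}$ if $s$ is at least six times its mean [18]. A union bound over at most $N^{22}$ pairs gives $|I_k\cap I_l|\le6p_k\alpha_l+40\log N$. Therefore
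$$\|(x_l)_{I_k}\|^2\le K(6p_k+40\log N/\alpha_l)=o(1/\log N),$$
and similarly for $y$. Each block of $W_k^\top W_l$ is bounded by one of
$$\|(x_l)_{I_k}\|\|(x_k)_{I_l}\|,\qquad\|(y_l)_{I'_k}\|\|(y_k)_{I'_l}\|,\qquad\|(x_l)_{I_k}\|\|(y_k)_{I'_l}\|,$$
possibly with $k,l$ exchanged. This gives the first bound.

Since $I-E_3\preceq ee^\top\otimes I+I\otimes ff^\top$, we have $\|(I-E_3)W_k\|^2\le2(p_k+q_k)$.

Before conditioning, $\mathbb EW_kW_k^\top\preceq(p_k+q_k)I$. The pool average of $W_{k\sigma}W_{k\sigma}^\top$ has mean squared Frobenius error at most $N^{-9}$. By Markov's inequality, all $3r$ errors are at most $N^{-3}$ w.h.p. ∎

If Theorem 2 were false, one of its conclusions, with some fixed tolerance, would fail with probability bounded away from zero along a subsequence. We could then fix pools as in Lemma 2 with the same property. Fix such pools and a free ultrafilter on this subsequence. **From now on, limits and "w.h.p." are taken along this ultrafilter**, so every bounded scalar sequence converges. Proving the conclusions in this sense gives a contradiction. We keep the symbols $\vartheta,D_\sigma,\Theta_\sigma$ for their limits.

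Before conditioning, $\mathbb Ex_kx_k^\top$ equals $\mu_k$ on $e$ and $(1-\mu_k)/(n-1)$ on $e^\perp$. The coordinate projection onto $I_k$ has mean $p_kI$. Analogous formulas hold for $y_k$. Multiplying and summing shows that $\mathsf M_\sigma=\lim\Theta_\sigma M_\sigma\Theta_\sigma$ takes the following scalar values on the ranges of the $E_i$:

$$\begin{array}{c|cccc}&E_0&E_1&E_2&E_3\\\hline\mathsf M_0&1-\vartheta^2&b'&a'&0\\\mathsf M_1&\zeta_1&\zeta_1+1-\vartheta^2&a-a'&a\\\mathsf M_2&\zeta_2&b-b'&\zeta_2+1-\vartheta^2&b\end{array}\tag{6}$$

Here $\zeta_\sigma=\chi_\sigma/(1-\chi_\sigma)$, $a'=\lim\sum_k\mu_k/m\le a$ and $b'=\lim\sum_k\nu_k/n\le b$. Moreover,
$$a\vartheta=b\vartheta=0,\tag{7}$$
because $\sum_k\mu_k\nu_k\ge K^{-2}\sum_k\alpha_k\beta_k/N$, which diverges if $a+b>0$.

We now let $J$ act on random vectors, with the norm $\|g\|_2^2=\mathbb E\|g\|^2$. Let $\mathbb E_k$ average over the $k$-th choice and put $\Delta_k=I-\mathbb E_k$. These are commuting orthogonal projections. A random vector has *degree* at most $\ell$ if it is a sum of terms each depending on at most $\ell$ choices. The Efron–Stein decomposition [19] then gives
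$$\sum_k\|\Delta_kg\|_2^2\le\ell\|g\|_2^2.\tag{8}$$

For a random coefficient vector $\xi=(\xi_k)_k$, write
$$J\xi=\iota\xi+\kappa\xi,\qquad\iota\xi=\sum_k\Delta_k(W_k\xi_k),\qquad\kappa\xi=\sum_k\mathbb E_k(W_k\xi_k).$$
The adjoints are $(\iota^*g)_k=W_k^\top\Delta_kg$ and $(\kappa^*g)_k=W_k^\top\mathbb E_kg$. All four maps raise the degree by at most one. Let $\iota_\sigma,\kappa_\sigma$ be the restrictions to coefficients of type $\sigma$.

**Lemma 3.** *For $\xi,g$ of degree at most $\ell$,*

*(a) $\big|\|\iota\xi\|_2^2-\|\xi\|_2^2\big|\le\delta(\ell+1)\|\xi\|_2^2$;*

*(b) $0\le\langle g,M_\sigma g\rangle-\|\kappa_\sigma^*g\|_2^2\le\delta\ell\|g\|_2^2$;*

*(c) $\|\iota^*(I-E_3)g\|_2^2\le\delta\ell\|g\|_2^2$.*

*Proof.* (a) The operator $\mathbb E_kW_k$ has squared norm $\|\mathbb EW_kW_k^\top\|\le\delta$. So $\|\Delta_kW_k\xi_k\|_2^2$ differs from $\|\xi_k\|_2^2$ by at most $\delta\|\xi_k\|_2^2$. For $k\ne l$, the projection $\Delta_l$ commutes with $\Delta_k$ and with multiplication by $W_k$. Hence
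$$|\langle\Delta_kW_k\xi_k,\Delta_lW_l\xi_l\rangle|=|\langle W_k\Delta_l\xi_k,W_l\Delta_k\xi_l\rangle|\le\delta\|\Delta_l\xi_k\|_2\|\Delta_k\xi_l\|_2.$$
By (8), these terms sum to at most $\delta\sum_{k,l}\|\Delta_l\xi_k\|_2^2\le\delta\ell\|\xi\|_2^2$.

(b) Put $M_{k\sigma}=\mathbb EW_{k\sigma}W_{k\sigma}^\top$. Then
$$\|\kappa_\sigma^*g\|_2^2=\sum_k\langle\mathbb E_kg,M_{k\sigma}\mathbb E_kg\rangle=\langle g,M_\sigma g\rangle-\sum_k\langle\Delta_kg,M_{k\sigma}\Delta_kg\rangle.$$
Now apply (5) and (8).

(c) This follows from the formula for $\iota^*$, (5) and (8). ∎

### 7.3. The Limit Model

For a sequence of Euclidean spaces $\mathbb V$ of dimension $O(N)$, consider the sequences of $\mathbb V$-valued random vectors with bounded $\|\cdot\|_2$ norm and degree $O(\log N)$. Give them the inner product $\lim\mathbb E\langle g,g'\rangle$. Factoring out null sequences and completing gives a Hilbert space $\mathcal L(\mathbb V)$.

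On these spaces the errors in Lemma 3 vanish. Thus $\iota$ is an isometry with $E_3\iota=\iota$, and $\kappa_\sigma^*\Theta_\sigma$ induces a bounded operator. On $\mathcal L(\mathbb H)$, put
$$\Lambda_\sigma=\iota_\sigma\iota_\sigma^*,\qquad v_\sigma=\iota_\sigma(\kappa_\sigma^*\Theta_\sigma).$$
The $\Lambda_\sigma$ are mutually orthogonal projections, and
$$\Lambda_\sigma\preceq E_3,\qquad\Lambda_\sigma v_\sigma=v_\sigma,\qquad v_\sigma^*v_\sigma=\mathsf M_\sigma.\tag{9}$$

Call a sequence of random matrices $T$ *tame* if its entries have bounded degree and there is a constant $C$ with the following property. For each $C'$ and all large $N$, we have $\|Tg\|_2\le C\|g\|_2$ whenever $g$ has degree at most $C'\log N$. Such a sequence induces a bounded operator $[T]$ between limit spaces. Tameness is preserved by sums and products. It is also preserved by transposes, since $\|T^\top g\|_2^2=\langle g,TT^\top g\rangle$.

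For a sequence of random matrices $S$ and a bounded operator $\mathsf S$, write $S\rightsquigarrow\mathsf S$ if for every $\eta>0$ there is a tame $T$ with
$$\|S-T\|\le\eta\ \text{ w.h.p.},\qquad\|\mathsf S-[T]\|\le\eta.$$

**Lemma 4.** *If $S\rightsquigarrow\mathsf S$, then $\|S\|\le\|\mathsf S\|+\eta$ w.h.p. for every $\eta>0$. The relation $\rightsquigarrow$ respects sums, products and adjoints. If $S$ is symmetric and $\mathsf S\succeq cI$ with $c>0$, then $S\succeq(c-\eta)I$ w.h.p., and $S^{-1}\rightsquigarrow\mathsf S^{-1}$.*

*Proof.* For the first claim it suffices to treat a tame $T$. Put $Q=T^\top T$, $s=\|[T]\|^2$ and $h=\lceil C\log N\rceil$. For any fixed $C'$, the norm of $Q$ on vectors of degree at most $C'\log N$ has limit at most $s$, since a sequence of unit maximizers defines an element of the limit space. Apply this $h$ times to each standard basis vector $\mathbf e_i$. Along the ultrafilter,
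$$\mathbb E\|Q\|^{2h}\le\sum_i\|Q^h\mathbf e_i\|_2^2\le O(N)(s+\eta)^{2h}.$$
For large $C$, Markov's inequality gives $\|Q\|\le s+2\eta$ w.h.p.

The algebraic rules follow from this bound. For the last claim, apply the bound to $I-S/\|\mathsf S\|$ and truncate the Neumann series. ∎

Define
$$\psi=\Theta_0-v_0\ \text{ on }\ker\Lambda_0,\qquad T_\sigma=-\sum_{j\ge1}(-v_\sigma)^j(I-v_0D_\sigma)\ \text{ on }\ker(\Lambda_0+\Lambda_\sigma)$$
for $\sigma=1,2$. The series converge by (6) and (9), since $a,b<1$. Put
$$\hat a=a+(1-a)\chi_1,\qquad\hat b=b+(1-b)\chi_2.$$

**Lemma 5.** *W.h.p. $[J_0,J_1]$ and $[J_0,J_2]$ are injective. There are closed subspaces $\mathsf B,\mathsf R,\mathsf C$ of $\mathcal L(\mathbb H)$ with $P_{\mathcal B}\rightsquigarrow P_{\mathsf B}$, $P_{\mathcal R}\rightsquigarrow P_{\mathsf R}$ and $P_{\mathcal C}\rightsquigarrow P_{\mathsf C}$, where*
$$\mathsf B^\perp=\psi(\ker\Lambda_0),\qquad\mathsf R^\perp=\{\psi D_1h-T_1h:\ h\in\ker(\Lambda_0+\Lambda_1)\}.\tag{10}$$
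*On the respective domains,*
$$\psi^*\psi=I+b'E_1+a'E_2,\qquad T_1^*T_1=\frac{\mathsf M_1+aD_1^2\mathsf M_0}{1-a}.\tag{11}$$
*The last operator equals $\hat a/(1-\hat a)$ on $E_0$, equals $a/(1-a)$ on $E_3$, and is at most $a/(1-a)$ on $E_2$. The symmetric statements hold for $\mathsf C$ and $T_2$.*

*Proof.* By Lemma 3, $\hat J=\Theta_1[J_0,J_1]$ is tame. In the limit, $E_3\hat J$ is an isometry plus an operator of norm at most $\sqrt a$. Thus $[\hat J]$ is bounded below by $1-\sqrt a$. By Lemma 4, $\hat J$ is injective w.h.p., and
$$\Pi=I-\hat J(\hat J^\top\hat J)^{-1}\hat J^\top\ \rightsquigarrow\ P_{\ker[\hat J]^*}.$$
Composing $[\hat J]^*$ with $\iota$ shows that its kernel is given by
$$\Lambda_0w=-v_0D_1w,\qquad\Lambda_1w=-v_1w.\tag{12}$$
For such $w$, (6) and (9) give
$$\|\Theta_1w\|^2\ge\|(\Lambda_0+\Lambda_1)w\|^2=\langle w,(D_1^2\mathsf M_0+\mathsf M_1)w\rangle\ge(1-\vartheta^2)\|(E_0+E_1)w\|^2.$$
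The right side is $\|w\|^2-\|\Theta_1w\|^2$, so $\|\Theta_1w\|^2\ge\frac12\|w\|^2$.

For finite $N$ the matrix $\Theta_1$ is invertible, so $\mathcal R^\perp=\Theta_1\operatorname{ran}\Pi$. Hence
$$P_{\mathcal R^\perp}=\Theta_1\Pi\,(\Pi\Theta_1^2\Pi+I-\Pi)^{-1}\,\Pi\Theta_1.$$
The operator in parentheses is at least $\frac12I$ in the limit. By Lemma 4, the limit of $P_{\mathcal R^\perp}$ is the projection onto $\Theta_1\ker[\hat J]^*$.

To solve (12), let $h=(I-\Lambda_0-\Lambda_1)w$. Since $v_0E_3=0$, the first equation gives $\Lambda_0w=-v_0D_1h$. The second then gives $\Lambda_1w=-T_1h$. Thus $\Theta_1w=\psi D_1h-T_1h$.

The same argument applies to $\Theta_0J_0$. The kernel of its adjoint is $(I-v_0)\ker\Lambda_0$, which gives the formula for $\mathsf B^\perp$.

The formula for $\psi^*\psi=\Theta_0^2+\mathsf M_0$ follows from (6). For $g\in\ker\Lambda_1$, the vectors $v_1^jg$, $j\ge1$, are mutually orthogonal by (9), with squared norms $a^{j-1}\langle g,\mathsf M_1g\rangle$. Taking $g=h-v_0D_1h$ gives the formula for $T_1^*T_1$. By (7), its value on $E_0$ is $(\zeta_1+a)/(1-a)=\hat a/(1-\hat a)$. On $E_2$ its numerator is $a-a'+aa'\le a$. ∎

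By (11) there is an orthogonal decomposition
$$\mathsf B^\perp=\mathcal K_0\oplus\mathcal K_1\oplus\mathcal K_2\oplus\mathcal K_3,$$
where the summands are the images under $\psi$ of the ranges of
$$E_0,\qquad E_1+\Lambda_1,\qquad E_2+\Lambda_2,\qquad E_3-\Lambda_0-\Lambda_1-\Lambda_2.$$
The map $\psi$ fixes $\operatorname{ran}(E_3-\Lambda_0)$ pointwise, and $T_\sigma$ has range in $\operatorname{ran}\Lambda_\sigma\subset\mathcal K_\sigma$. In particular, $\mathsf B\subset\mathsf R\cap\mathsf C$.

### 7.4. Proof of Theorem 2

The function minimized in (2) is
$$a(1-b)+b(1-a)+(1-a)(1-b)t+ab/t.$$
It decreases up to $t_*$, increases afterwards, and equals one at $t=1$. Also, $t_*-1$ has the sign of $a+b-1$. This gives the explicit form of $\varrho$, its continuity, and $\varrho<1$. Write $\varrho_0=\varrho(a,b,0)$.

#### 7.4.1. Upper bound when $a+b<1$

Let $u\in\mathsf R\ominus\mathsf B$, with components $u_i\in\mathcal K_i$. Any $g\in\mathcal K_0\oplus\mathcal K_2\oplus\mathcal K_3$ equals $\psi h$ for some $h\in\ker(\Lambda_0+\Lambda_1+E_1)$. By (10), $\langle u,g\rangle=\langle u_1,T_1h\rangle$. Then (11) yields
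$$\langle u,g\rangle^2\le\|u_1\|^2\Big(\frac{\hat a}{1-\hat a}\|g_0\|^2+\frac a{1-a}\|g_2+g_3\|^2\Big).$$
This inequality and its analogue for $\mathsf C$ remain true if $a,b$ are increased with $\chi_1,\chi_2$ fixed. By continuity of $\varrho$, we may therefore assume $a,b>0$.

Choosing $g=\frac{1-\hat a}{\hat a}u_0+\frac{1-a}a(u_2+u_3)$ gives
$$\frac{1-\hat a}{\hat a}\|u_0\|^2+\frac{1-a}a\|u_2+u_3\|^2\le\|u_1\|^2.$$
Consequently, for every $z>0$, and symmetrically for $w\in\mathsf C\ominus\mathsf B$,
$$\begin{aligned}(1+az)\|u\|^2&\ge(1+az/\hat a)\|u_0\|^2+\|u_1\|^2+(1+z)\|u_2+u_3\|^2,\\(1+bz)\|w\|^2&\ge(1+bz/\hat b)\|w_0\|^2+\|w_2\|^2+(1+z)\|w_1+w_3\|^2.\end{aligned}\tag{13}$$

Take $t=\max(\chi,t_*)$ and $1+z=t/t_*^2>1$. Expanding gives
$$(1+az/\hat a)(1+bz/\hat b)-(1+z)=\frac{z(1-a)(1-b)}{\hat a\hat b}(t-\chi)\ge0.\tag{14}$$
So on each $\mathcal K_i$, the product of the two weights in (13) is at least $1+z$. By the Cauchy–Schwarz inequality,
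$$\langle u,w\rangle^2\le\frac{(1+az)(1+bz)}{1+z}\|u\|^2\|w\|^2=\varrho\,\|u\|^2\|w\|^2.$$
Lemmas 4 and 5 now give $\|P_{\mathcal R}P_{\mathcal C}-P_{\mathcal B}\|^2\le\varrho+\eta$ w.h.p. Since $\varrho<1$, it follows that $\mathcal R\cap\mathcal C=\mathcal B$. Thus $Z^*$ is regular and $\rho\le\varrho+\eta$ w.h.p.

#### 7.4.2. Upper bound when $a+b>1$

Here $\varrho=\varrho_0$, and $\vartheta=0$ by (7). For $u=\psi D_1h-T_1h\in\mathsf R^\perp$, write
$$u=u'+\psi E_2h,\qquad u'=\psi(E_0+E_3)h-T_1h.$$
Decompose $w\in\mathsf C^\perp$ symmetrically as $w'+\psi E_1h'$. These decompositions are orthogonal, and $\langle u,w\rangle=\langle u',w'\rangle$.

By (11), $\|T_1h\|^2\ge\frac a{1-a}\|\psi(E_0+E_3)h\|^2$. So $u'$ makes an angle of at most $\arccos\sqrt a$ with $\operatorname{ran}\Lambda_1$. Likewise, $w'$ makes an angle of at most $\arccos\sqrt b$ with the orthogonal space $\operatorname{ran}\Lambda_2$. The two angles sum to less than $\pi/2$, so
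$$|\langle u,w\rangle|\le\sin\big(\arccos\sqrt a+\arccos\sqrt b\big)\|u\|\|w\|=\sqrt{\varrho_0}\,\|u\|\|w\|.$$
Therefore $\|P_{\mathcal R^\perp}P_{\mathcal C^\perp}\|^2\le\varrho_0+\eta$ w.h.p. It follows that $\mathcal R+\mathcal C=\mathbb H$, that $Z^*$ is regular, and that $\rho\le\varrho+\eta$.

#### 7.4.3. Lower bound

Let $h\in\operatorname{ran}E_0$ and $c=\hat a$, or let $h\in\operatorname{ran}\Lambda_2$ and $c=a$. Then
$$P_{\mathsf R}\psi h=c\,\psi h+(1-c)T_1h.\tag{15}$$
Indeed, the right side is orthogonal to $\mathsf R^\perp$ by (10) and (11), and it differs from $\psi h$ by an element of $\mathsf R^\perp$. The symmetric formula holds for $P_{\mathsf C}$.

Regard a random vector as a one-column matrix, and call an operator $\mathcal L(\mathbb R)\to\mathcal L(\mathbb H)$ *realizable* if it is the limit, under $\rightsquigarrow$, of a random vector. If $g,g'$ are realizable and $g^*g'=sI$, then by Lemma 4 the inner product of the corresponding random vectors tends to $s$ in probability. If $g$ has range in $\mathsf R\ominus\mathsf B$ or $\mathsf R^\perp$, Lemma 5 lets us project its random vector onto $\mathcal R\ominus\mathcal B$ or $\mathcal R^\perp$ without changing the limit. The same holds for $\mathsf C$. It therefore suffices to find realizable test vectors with scalar inner products.

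Let $o$ denote multiplication by $e\otimes f$. By (6) and (9), its projection onto $(I-v_0)\ker\Lambda_0$ is $(I-v_0)o/(2-\vartheta^2)$. This projection is realizable by the proof of Lemma 5. Applying $\Theta_0$ shows that the isometry $g_0=\psi o$ is realizable.

**The case $a,b>0$.** With $h,c$ as in (15), define $s_1\psi h=\sqrt{(1-c)/c}\,T_1h$. By (11), this is an isometry from $\mathcal K_0\oplus\operatorname{ran}\Lambda_2$ into $\operatorname{ran}\Lambda_1$. Define $s_2$ symmetrically, and apply the two alternately:
$$g_1=s_1g_0,\quad g_2=s_2g_1,\ \dots,\qquad g_{-1}=s_2g_0,\quad g_{-2}=s_1g_{-1},\ \dots$$
By (15) and induction, every $g_i$ is realizable. The ranges of $g_0,s_1,s_2$ are mutually orthogonal, so the $g_i$ are isometries with mutually orthogonal ranges. We may thus compute with their combinations as with vectors in $\ell^2(\mathbb Z)$.

Say that $i\ne0$ has type $\sigma$ if the last map applied was $s_\sigma$, and let $i'$ be its neighbor toward $0$. Put $c_1=\hat a$ and $c_{-1}=\hat b$. For $|i|\ge2$, put $c_i=a$ for type 1 and $c_i=b$ for type 2. By (15),
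$$\phi_i=\sqrt{c_i}\,g_{i'}+\sqrt{1-c_i}\,g_i,\qquad\phi_i^\perp=\sqrt{1-c_i}\,g_{i'}-\sqrt{c_i}\,g_i$$
have ranges in $\mathsf R\ominus\mathsf B$ and $\mathsf R^\perp$ for type 1, and in $\mathsf C\ominus\mathsf B$ and $\mathsf C^\perp$ for type 2.

The $\phi_i$ of one type are orthonormal. For $i\ge2$, the inner products of consecutive $\phi_i$ alternate between $\sqrt{a(1-b)}$ and $\sqrt{b(1-a)}$. Sum the $\phi_i$ of each type over $2\le i\le2L+1$. The squared cosine between the two sums tends to $\varrho_0$ as $L\to\infty$. The same holds for the $\phi_i^\perp$, which we use when $a+b>1$. Hence $\rho\ge\varrho_0-\eta$ w.h.p. in both regimes.

It remains to treat $\chi>t_*$, which forces $a+b<1$. Put $1+z=\chi/t_*^2$ and define scalar sequences, starting from
$$u_0=(1+az/\hat a)^{-1/2},\qquad w_0=(1+bz/\hat b)^{-1/2}.$$
For $i$ of type 1, set
$$u_i=\sqrt{(1-c_i)/c_i}\;u_{i'},\qquad w_i=u_i/\sqrt{1+z}.$$
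For type 2, use the same rules with $u$ and $w$ exchanged.

Away from the origin, two steps multiply the entries by $t_*/\chi<1$, so $u,w\in\ell^2(\mathbb Z)$. By construction, $u$ is a convergent combination of the $\phi_i$ of type 1, and $w$ of those of type 2. Both lines of (13) hold with equality, and $u_0w_0=(1+z)^{-1/2}$ by (14). Thus
$$(1+az)\|u\|^2=(1+bz)\|w\|^2=\sqrt{1+z}\,\langle u,w\rangle=1+\sum_{\text{type }1}u_i^2+\sum_{\text{type }2}w_i^2.$$
The squared cosine between $u$ and $w$ is therefore $\varrho$. Truncating the two combinations gives $\rho\ge\varrho-\eta$ w.h.p.

**The case $ab=0$.** By symmetry let $b=0$, so that $\varrho=a+(1-a)\chi$ and $\hat b=\chi_2$.

If $\hat b>0$, then $g_{-1}$ and $\phi_{-1}$ are still defined and realizable. By (15),
$$\phi_{-1}^*P_{\mathsf R}\phi_{-1}=\big(\hat b\hat a+(1-\hat b)a\big)I=\varrho I.$$

If $\hat b=0$, then $\varrho=a$. Take any column $w$ of $J_2$, which is a tame unit vector in $\mathcal C$. By (5) its $\kappa$-part has norm at most $\sqrt\delta$, so its limit is an isometry into $\operatorname{ran}\Lambda_2$. Hence $\|P_{\mathcal B}w\|\to0$ in probability, and by (15) $\|P_{\mathcal R}w\|^2\to a$ in probability.

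In both cases $\rho\ge\varrho-\eta$ w.h.p. Together with the upper bounds and Theorem 1(ii), this proves the rate.

#### 7.4.4. The Hessian

Let $a+b<1$. By Lemma 3 and (6), $E_3J$ is tame, and its limit is an isometry plus an operator of norm at most $\sqrt{a+b}$. Lemma 4 gives, w.h.p.,
$$J^\top J\succeq J^\top E_3J\succeq\big((1-\sqrt{a+b})^2-\eta\big)I.$$
For unit-norm factors, $d\Phi\,d\Phi^\top=JGJ^\top$, where the diagonal matrix $G$ equals $2$ on type 0 and $1$ on the other types. The nonzero eigenvalues of the Hessian are thus those of $G^{1/2}J^\top JG^{1/2}$, and they obey the same lower bound. ∎

### 7.5. Proof of Corollary 1

Condition on the multiset of nonzero values of each vector. By Hoeffding's inequality and a union bound, w.h.p. Assumption 1 holds with a fixed $K$, and both $\mu_k/p$ and $\nu_k/q$ tend to $(\mathbb E\xi)^2/\mathbb E\xi^2$ uniformly in $k$. Since $r\le\min(n,m)$ and $p,q\to0$, we have $a=b=0$. Since $rpq\to\infty$, we have $\chi_1=\chi_2=\operatorname{Var}\xi/\mathbb E\xi^2$. Theorem 2 gives the limit $\chi_1\chi_2$. ∎
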